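\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GIG}{\textup{GIG}}
\newcommand{\AL}{\textup{AL}}
\newcommand{\sExp}{\textup{sExp}}
\newcommand{\stExp}{\textup{stExp}}

\begin{document}

\title[Short proofs of three independence characterizations]{Short proofs of the independence characterizations of the generalized inverse Gaussian and related laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that, among non-degenerate laws on $(0,\infty)$, the discrete KdV map of Croydon and Sasada with parameters $\alpha\neq\beta$ preserves independence only for generalized inverse Gaussian (GIG) laws. Bao and Noack proved this for positive twice-differentiable densities, and Letac and Weso\l owski proved it in general. Our proof assumes no densities. An identity between first moments shows that a ratio of weighted moments is a geometric sequence, and one differentiation gives the recurrence for the GIG moments. Neither Bessel's equation nor web geometry is needed.

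We also give short proofs of the two companion theorems of Bao and Noack, on the asymmetric Laplace and shifted (truncated) exponential laws. For these we assume densities that are positive on the prescribed supports, but no smoothness.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A map of the plane rarely sends a pair of independent random variables to another independent pair, and when it does, this often determines their laws. The normal law is characterized in this way by Kac \cite{K} and Bernstein \cite{B}, and the gamma law by Lukacs \cite{L}. Matsumoto and Yor \cite{MY} found such a property for the GIG and gamma laws, and Letac and Weso\l owski \cite{LW1} proved its converse. Croydon and Sasada \cite{CS1,CS2} connected these properties with stationary measures of integrable lattice models and conjectured three more characterizations. Bao and Noack \cite{BN} proved all three for twice-differentiable densities that are positive on their supports.

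The principal one concerns the GIG laws, and we know of three earlier proofs. Bao and Noack differentiate the equation for the log-densities twice, insert six partial derivatives of the map, and extract two differential equations by a polynomial argument. Letac and Weso\l owski \cite{LW2} assume no densities. They study a three-variable Laplace transform, using meromorphic continuation, an analysis of exceptional parameters and a reduction to Bessel's equation. Gyotoku \cite{G} assumes positive continuous densities and deduces the result from two theorems of web geometry, Bol's rank bound \cite{Bo} and Pirio's regularity theorem \cite{P}. A matrix version, whose proof uses the scalar theorem, appears in \cite{LPW}.

In this paper we start from the same identities as \cite{LW2} and reach the conclusion directly. The map is never differentiated, and the only differential equation is linear of first order. Beyond basic calculus and integration, we use one textbook fact: a finite measure on $[0,\infty)$ that integrates $e^{\varepsilon z}$ for some $\varepsilon>0$ is determined by its moments \cite[Theorem 30.1]{Bi}.

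\subsection{Main Results}
Each theorem is preceded by the laws that it characterizes. We write $f\propto g$ if $f$ is a positive constant multiple of $g$. Identities and inequalities for densities are meant almost everywhere.

\medskip
{\bf Generalized inverse Gaussian (GIG) distribution:} The law $\GIG(\lambda,a,b)$ on $(0,\infty)$ has density proportional to
\[
 x^{\lambda-1}e^{-ax-b/x}.
\]
Here $\lambda\in\R$ and $a,b>0$. We also allow $a=0$ when $\lambda<0$. This is the inverse gamma law, which is needed when $\alpha\beta=0$ below.

\begin{theorem}\label{thm:gig}
Fix distinct $\alpha,\beta\ge0$ and consider the involution of $(0,\infty)^2$
\[
 F_1(x,y)=\left(y\,\frac{1+\beta xy}{1+\alpha xy},\ x\,\frac{1+\alpha xy}{1+\beta xy}\right).
\]
Suppose that $X$ and $Y$ are independent and $(0,\infty)$-valued, and that neither is almost surely constant. Put $(U,V)=F_1(X,Y)$. Then $U$ and $V$ are independent if and only if
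\[
 X\sim\GIG(\lambda,c_1\alpha,c_2),\qquad Y\sim\GIG(\lambda,c_2\beta,c_1)
\]
for some $c_1,c_2>0$ and $\lambda\in\R$, with $\lambda<0$ if $\alpha\beta=0$. When this holds, $U\sim\GIG(\lambda,c_2\alpha,c_1)$ and $V\sim\GIG(\lambda,c_1\beta,c_2)$, so $(U,V)$ and $(X,Y)$ have the same law exactly when $c_1=c_2$.
\end{theorem}

\textbf{Remark:} This contains \cite[Theorem 1.1]{BN}, since a variable with a density is not constant. In this generality the statement is due to Letac and Weso\l owski, in \cite{LW2} for $\alpha\beta>0$ and in \cite{LW1} for $\alpha\beta=0$. Our contribution is the proof, which covers both cases at once.

\medskip
{\bf Asymmetric Laplace (AL) distribution:} Write $x^\pm=\max\{\pm x,0\}$. For $a,b>0$, the law $\AL(a,b)$ on $\R$ has density proportional to
\[
 e_{a,b}(x)=\exp(-ax^+-bx^-).
\]

\begin{theorem}\label{thm:al}
Consider the involution of $\R^2$
\[
 F_2(x,y)=(\min\{x,0\}-y,\ \min\{x,y,0\}-x-y).
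\]
Suppose that $X$ and $Y$ are independent and have positive densities on $\R$. Put $(U,V)=F_2(X,Y)$. Then $U$ and $V$ are independent if and only if
\[
 X\sim\AL(p,q),\qquad Y\sim\AL(p+q,r)
\]
for some $p,q,r>0$. When this holds, $U\sim\AL(r,q)$ and $V\sim\AL(q+r,p)$, so $(U,V)$ and $(X,Y)$ have the same law exactly when $r=p$.
\end{theorem}

{\bf Shifted (truncated) exponential distributions:} For $\lambda>0$ and $a<b$, the laws $\sExp(\lambda,a)$ on $[a,\infty)$ and $\stExp(\lambda,a,b)$ on $[a,b]$ have densities proportional to $e^{-\lambda x}$.

\begin{theorem}\label{thm:se}
Fix $c_1,c_2>0$ and consider the involution of $\R^2$
\[
 F_3(x,y)=(\min\{-x,y\},\ x+y-\min\{-x,y\}).
\]
Suppose that $X$ and $Y$ are independent, with densities that are positive on $[-c_1,c_2]$ and $[-c_2,\infty)$ respectively and zero elsewhere. Put $(U,V)=F_3(X,Y)$. Then $U$ and $V$ are independent if and only if
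\[
 X\sim\stExp(\lambda,-c_1,c_2),\qquad Y\sim\sExp(\lambda,-c_2)
\]
for some $\lambda>0$. When this holds, $U\sim\stExp(\lambda,-c_2,c_1)$ and $V\sim\sExp(\lambda,-c_1)$, so $(U,V)$ and $(X,Y)$ have the same law exactly when $c_1=c_2$.
\end{theorem}

Theorems \ref{thm:al} and \ref{thm:se} are \cite[Theorems 1.2 and 1.3]{BN} without the differentiability hypotheses.

\subsection{Structure of the paper}
Sections 2 and 3 derive Theorems \ref{thm:al} and \ref{thm:se} from one lemma on hazard rates. Section 4 proves the main result, Theorem \ref{thm:gig}, and can be read on its own.

\subsection{Acknowledgements}
The three conserved quantities of Section 4, the weighted moments built from them, and the comparison of a sum and a product in Lemma \ref{lem:kappa} come from \cite[Section 4.1]{LW2}. A three-term relation like \eqref{eq:rec} also occurs late in that proof. What we add is the route that replaces \cite[Sections 4.2--4.6]{LW2}:
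\begin{itemize}
\item a pointwise inequality excludes the unwanted root in Lemma \ref{lem:kappa};
\item the geometric sequence \eqref{eq:geom} yields the recurrence in one step;
\item the recurrence is inverted directly, by Lemma \ref{lem:rec}.
\end{itemize}
Lemma \ref{lem:rec} is a moment form of the Stein characterization of the GIG laws, for which see \cite{KL}. Changes of measure are used for related characterizations in \cite{PW}. In Sections 2 and 3, the partitions of the plane and the matching of constants follow \cite{BN}, and Lemma \ref{lem:hazard} is a form of the classical lack-of-memory argument. The \emph{if} parts are all known \cite{CS1,BN} and are included for completeness.

\section{Proof of Theorem 1.2}

We write $f_Z$ for the density of $Z$. We use separation of variables in the following form: if $g(s)=h(t)$ for almost every $(s,t)$ in a connected open set, then $g$ and $h$ equal the same constant almost everywhere on the two projections of that set. For a rectangle this follows from Fubini's theorem, and in general one passes along overlapping rectangles.

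\begin{lemma}\label{lem:hazard}
Let $\Omega\subset\R^2$ be non-empty, open and convex, with $\Omega+(z,z)\subset\Omega$ for all $z>0$. Let $f$ and $g$ be positive integrable functions on its first and second projections. Suppose that $f(s)=g(t)k(s-t)$ almost everywhere on $\Omega$ for some function $k$. Then $f(s)\propto e^{-\theta s}$ and $g(t)\propto e^{-\theta t}$ for a common $\theta>0$.
\end{lemma}

\begin{proof}
Let $\bar f(s)=\int_s^\infty f$ and $\bar g(t)=\int_t^\infty g$. Integrating in the direction $(1,1)$ gives $\bar f(s)=\bar g(t)k(s-t)$, so $f(s)/\bar f(s)=g(t)/\bar g(t)$ almost everywhere on $\Omega$. Both sides therefore equal a constant $\theta>0$. The locally absolutely continuous functions $\log\bar f$ and $\log\bar g$ then have derivative $-\theta$, and the claim follows.
\end{proof}

Apart from a null set, the plane splits into five sectors on which $(u,v)=F_2(x,y)$ is linear:
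\[
\begin{array}{c|c|c|c}
 &\text{sector}&(u,v)&\text{signs of }(u,v)\\ \hline
 1&x>0,\ y>0&(-y,\,-x-y)&(-,-)\\
 2&x<0<y&(x-y,\,-y)&(-,-)\\
 3&x<y<0&(x-y,\,-y)&(-,+)\\
 4&y<x<0&(x-y,\,-x)&(+,+)\\
 5&y<0<x&(-y,\,-x)&(+,-)
\end{array}
\]
Each piece has determinant $-1$, so $F_2$ preserves Lebesgue measure. The table also gives $x^++y^+=v^-$, $x^-+y^+=u^-+v^+$ and $y^-=u^++v^+$. Hence
\begin{equation}\label{eq:almodel}
 e_{p,q}(x)\,e_{p+q,r}(y)=e_{r,q}(u)\,e_{q+r,p}(v).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:al}]
Equation \eqref{eq:almodel} gives the \emph{if} part and the laws of $U$ and $V$. Conversely, let $U$ and $V$ be independent. They have positive densities, and
\begin{equation}\label{eq:dens}
 f_X(x)f_Y(y)=f_U(u)f_V(v).
\end{equation}
For $s>t>0$, evaluate this at $(x,y)=(t,s-t)$, $(-t,s-t)$ and $(t-s,-s)$, which lie in sectors 1, 2 and 4:
\begin{equation}\label{eq:three}
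 \frac{f_V(-s)}{f_X(t)}=\frac{f_Y(s-t)}{f_U(t-s)},\qquad
 \frac{f_U(-s)}{f_X(-t)}=\frac{f_Y(s-t)}{f_V(t-s)},\qquad
 \frac{f_Y(-s)}{f_U(t)}=\frac{f_V(s-t)}{f_X(t-s)}.
\end{equation}
By Lemma \ref{lem:hazard} there are $p,q,r>0$ such that, for $z>0$,
\[
 f_V(-z)\propto f_X(z)\propto e^{-pz},\qquad
 f_U(-z)\propto f_X(-z)\propto e^{-qz},\qquad
 f_Y(-z)\propto f_U(z)\propto e^{-rz}.
\]
The first and third equations in \eqref{eq:three} now give $f_Y(z)\propto e^{-(p+q)z}$ and $f_V(z)\propto e^{-(q+r)z}$ for $z>0$.

Thus $f_X/e_{p,q}$, $f_Y/e_{p+q,r}$, $f_U/e_{r,q}$ and $f_V/e_{q+r,p}$ take positive constant values $a_\pm$, $b_\pm$, $c_\pm$ and $d_\pm$ on the two half-lines. Dividing \eqref{eq:dens} by \eqref{eq:almodel} in the five sectors, we get
\[
 a_+b_+=c_-d_-=a_-b_+,\qquad c_-d_+=a_-b_-=c_+d_+,\qquad a_+b_-=c_+d_-.
\]
These give in turn $a_+=a_-$, $c_+=c_-$ and $b_+=b_-$. So $f_X\propto e_{p,q}$ and $f_Y\propto e_{p+q,r}$.
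\end{proof}

\section{Proof of Theorem 1.3}

We have $F_3(x,y)=(-x,y+2x)$ when $x+y\ge0$, and $F_3(x,y)=(y,x)$ when $x+y\le0$. So $F_3$ preserves Lebesgue measure and the sum of the coordinates. Considering the two half-planes separately, we see that it maps $D=[-c_1,c_2]\times[-c_2,\infty)$ bijectively onto $D'=[-c_2,c_1]\times[-c_1,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:se}]
The measure $e^{-\lambda(x+y)}\,dx\,dy$ on $D$ is carried to $e^{-\lambda(u+v)}\,du\,dv$ on $D'$. This gives the \emph{if} part and the laws of $U$ and $V$.

Conversely, let $U$ and $V$ be independent. Then \eqref{eq:dens} holds with $(u,v)=F_3(x,y)$, and $f_U$ and $f_V$ are positive on the two factors of $D'$. In the variables $(v,y)$, the part of the interior of $D$ where $x+y>0$ is
\[
 \Omega=\{v+y>0,\ -2c_1<v-y<2c_2\},
\]
whose projections are $(-c_1,\infty)$ and $(-c_2,\infty)$. On $\Omega$ we have $f_V(v)=f_Y(y)f_X(x)/f_U(-x)$ with $x=(v-y)/2$. Lemma \ref{lem:hazard} gives $\lambda>0$ such that $f_V(v)\propto e^{-\lambda v}$ and $f_Y(y)\propto e^{-\lambda y}$ on their supports.

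On the triangle $\{x>-c_1,\ y>-c_2,\ x+y<0\}$, equation \eqref{eq:dens} now reads $f_X(x)e^{\lambda x}\propto f_U(y)e^{\lambda y}$. Separating variables gives $f_X(x)\propto e^{-\lambda x}$ on $(-c_1,c_2)$.
\end{proof}

\section{Proof of Theorem 1.1}

Exchanging $(X,U,\alpha,c_1)$ with $(Y,V,\beta,c_2)$ leaves the theorem unchanged, so we assume $\alpha>\beta\ge0$. The definition of $F_1$ gives three conserved quantities,
\begin{equation}\label{eq:cons}
 T:=XY=UV,\qquad I:=\alpha X+\frac1Y=\beta V+\frac1U,\qquad J:=\frac1X+\beta Y=\frac1V+\alpha U.
\end{equation}
For example, $\beta V+1/U=(1+\beta T)/U=(1+\alpha T)/Y$. Since $V/X=(1+\alpha T)/(1+\beta T)$, we also have
\begin{equation}\label{eq:ineq}
 \beta V<\alpha X\qquad\text{and}\qquad V^{-1}<X^{-1}.
\end{equation}
For a positive random variable $Z$, put $\kappa(Z)=\E[Z]\,\E[Z^{-1}]$.

\begin{lemma}\label{lem:kappa}
Suppose that $X,Y$ are independent, that $U,V$ are independent, and that these four variables and their reciprocals are integrable. Then $\kappa(X)=\kappa(U)$.
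\end{lemma}

\begin{proof}
Expanding by \eqref{eq:cons} and using independence, we find
\begin{gather*}
 \alpha\kappa(X)+\beta\kappa(Y)=\E[I]\,\E[J]-\alpha\beta\,\E[T]-\E[T^{-1}]=\alpha\kappa(U)+\beta\kappa(V),\\
 \kappa(X)\kappa(Y)=\kappa(T)=\kappa(U)\kappa(V).
\end{gather*}
The pairs $\{\alpha\kappa(X),\beta\kappa(Y)\}$ and $\{\alpha\kappa(U),\beta\kappa(V)\}$ have the same sum and the same product, so they coincide. By \eqref{eq:ineq}, $\beta\kappa(V)<\alpha\kappa(X)$. Hence $\alpha\kappa(X)=\alpha\kappa(U)$.
\end{proof}

Integration by parts gives a recurrence for the moments of a GIG law. The next lemma is the converse.

\begin{lemma}\label{lem:rec}
Let $\mu$ be a non-zero measure on $(0,\infty)$ with $\int e^{1/z}\mu(dz)<\infty$, and let $m_n=\int z^{-n}\mu(dz)$. Suppose that for some real $\lambda,a,b$,
\[
 b\,m_{n+1}-a\,m_{n-1}=(n-\lambda)\,m_n\qquad\text{for all }n\ge1.
\]
Then $\mu$ has a density proportional to $z^{\lambda-1}e^{-az-b/z}$.
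\end{lemma}

\begin{proof}
Put $q(z)=\lambda-az+b/z$ and $H(z)=\int_{(0,z]}q\,d\mu$. The bound
\[
 \int_0^\infty z^{-2}e^{1/(2z)}\int_{(0,z]}|q|\,d\mu\,dz\le\int|q(w)|\,w^{-1}e^{1/(2w)}\,\mu(dw)<\infty
\]
allows us to use Fubini's theorem, which gives
\[
 \int_0^\infty z^{-n-1}H(z)\,dz=\frac1n\int w^{-n}q(w)\,\mu(dw)=m_n\qquad(n\ge1).
\]
So the signed measure $z^{-1}\mu(dz)-z^{-2}H(z)\,dz$ annihilates every polynomial in $1/z$. In the variable $1/z$, its positive and negative parts have the same moments. They have a finite exponential moment by the bound above, so they are equal. Thus $\mu(dz)=H(z)\,dz/z$. By its definition, $H$ is then continuous, and hence differentiable with $H'=qH/z$. Therefore $H(z)\propto z^\lambda e^{-az-b/z}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gig}]
In the coordinates $(\xi,\tau)=(\log x,\log xy)$, the map $F_1$ has the form $(\xi,\tau)\mapsto(\varphi(\tau)-\xi,\tau)$. It therefore preserves $dx\,dy=e^\tau d\xi\,d\tau$. For the stated laws of $X$ and $Y$, the joint density is proportional to $T^{\lambda-1}e^{-c_1I-c_2J}$, regarded as a function of $(x,y)$. By \eqref{eq:cons}, this factors into the stated densities of $U$ and $V$. This proves the \emph{if} part.

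Now suppose that $U$ and $V$ are independent. For $s>0$ and integers $n\ge0$, define
\begin{align*}
 x_n&=\E\big[X^{-n}e^{-s\alpha X-1/X}\big],& y_n&=\E\big[Y^{-n}e^{-s/Y-\beta Y}\big],\\
 u_n&=\E\big[U^{-n}e^{-s/U-\alpha U}\big],& v_n&=\E\big[V^{-n}e^{-s\beta V-1/V}\big].
\end{align*}
Each integrand is bounded, so these numbers are finite and positive. As Laplace transforms they are differentiable in $s>0$, and for $n\ge1$,
\begin{equation}\label{eq:der}
 x_n'=-\alpha x_{n-1},\qquad y_n'=-y_{n+1},\qquad u_n'=-u_{n+1},\qquad v_n'=-\beta v_{n-1}.
\end{equation}

\smallskip
\emph{Step 1: a geometric sequence.} By \eqref{eq:cons}, the weight $W=T^{-n}e^{-sI-J}$ is the product of the integrands of $x_n$ and $y_n$, and also of those of $u_n$ and $v_n$. Hence $x_ny_n=\E[W]=u_nv_n$, and both pairs remain independent under the probability measure $W\,d\mathbb{P}/\E[W]$. For $n\ge1$, Lemma \ref{lem:kappa} applies under this measure and gives
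\[
 \frac{x_{n-1}x_{n+1}}{x_n^2}=\frac{u_{n-1}u_{n+1}}{u_n^2}.
\]
This says that $u_n/x_n$ is a geometric sequence:
\begin{equation}\label{eq:geom}
 \frac{u_n}{x_n}=\frac{y_n}{v_n}=K\rho^{\,n}\qquad(n\ge0).
\end{equation}
Here $K=u_0/x_0$ and $\rho=u_1x_0/(u_0x_1)$ are positive differentiable functions of $s$.

\smallskip
\emph{Step 2: the recurrence.} By \eqref{eq:geom}, $u_{n+1}/u_n=\rho\,x_{n+1}/x_n$ and $v_{n-1}/v_n=\rho\,y_{n-1}/y_n$. Take the logarithmic derivative of \eqref{eq:geom} at $s=1$, using \eqref{eq:der}, and keep $s=1$ from now on. With $A=-K'/K$ and $B=-\rho'/\rho$, we obtain
\begin{equation}\label{eq:rec}
 \frac{\rho\,x_{n+1}-\alpha\,x_{n-1}}{x_n}=\frac{y_{n+1}-\beta\rho\,y_{n-1}}{y_n}=A+Bn\qquad(n\ge1).
\end{equation}
Since $X$ is not constant, the Cauchy--Schwarz inequality shows that $x_{n+1}/x_n$ is strictly increasing in $n$. The left side of \eqref{eq:rec} is then strictly increasing too, so $B>0$.

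\smallskip
\emph{Step 3: the laws.} Divide \eqref{eq:rec} by $B$ and apply Lemma \ref{lem:rec} to the measures $e^{-\alpha x-1/x}\,\mathbb{P}(X\in dx)$ and $e^{-\beta y-1/y}\,\mathbb{P}(Y\in dy)$. With $\lambda=-A/B$, $c_1=1/B-1$ and $c_2=\rho/B-1$, it shows that $X$ and $Y$ have densities
\[
 f_X(x)\propto x^{\lambda-1}e^{-c_1\alpha x-c_2/x},\qquad f_Y(y)\propto y^{\lambda-1}e^{-c_2\beta y-c_1/y}.
\]
Integrability at $0$ forces $c_1,c_2\ge0$. If either were zero, one density would need $\lambda>0$ to be integrable at $0$, while the other would need $\lambda<0$ to be integrable at $\infty$. So $c_1,c_2>0$. Finally, if $\beta=0$, integrability of $f_Y$ at $\infty$ gives $\lambda<0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} K. B. Bao and C. Noack, \emph{Characterizations of the generalized inverse Gaussian, asymmetric Laplace, and shifted (truncated) exponential laws via independence properties}, arXiv:2107.01394 (2021).

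\bibitem{B} S. N. Bernstein, \emph{On a property which characterizes the Gaussian distribution}, Trudy Leningrad. Politekhn. Inst. \textbf{3} (1941), 21--22.

\bibitem{Bi} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, New York, 1995.

\bibitem{Bo} G. Bol, \emph{On $n$-webs of curves in a plane}, Bull. Amer. Math. Soc. \textbf{38} (1932), 855--857.

\bibitem{CS1} D. A. Croydon and M. Sasada, \emph{Detailed balance and invariant measures for discrete KdV- and Toda-type systems}, arXiv:2007.06203 (2020).

\bibitem{CS2} D. A. Croydon and M. Sasada, \emph{On the stationary solutions of random polymer models and their zero-temperature limits}, arXiv:2104.03458 (2021).

\bibitem{G} Y. Gyotoku, \emph{The independence-preserving property and planar web geometry}, arXiv:2607.20646 (2026).

\bibitem{K} M. Kac, \emph{On a characterization of the normal distribution}, Amer. J. Math. \textbf{61} (1939), 726--728.

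\bibitem{KL} A. E. Koudou and C. Ley, \emph{Characterizations of GIG laws: a survey}, Probab. Surv. \textbf{11} (2014), 161--176.

\bibitem{LPW} G. Letac, M. Piccioni and J. Weso\l owski, \emph{GIG random matrices and a Yang--Baxter extension of the Matsumoto--Yor property}, arXiv:2602.12713 (2026).

\bibitem{LW1} G. Letac and J. Weso\l owski, \emph{An independence property for the product of GIG and gamma laws}, Ann. Probab. \textbf{28} (2000), 1371--1383.

\bibitem{LW2} G. Letac and J. Weso\l owski, \emph{About an extension of the Matsumoto--Yor property}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{60} (2024), 2075--2091. Section numbers and our description of the proof refer to arXiv:2203.05404 (March 2022).

\bibitem{L} E. Lukacs, \emph{A characterization of the gamma distribution}, Ann. Math. Statist. \textbf{26} (1955), 319--324.

\bibitem{MY} H. Matsumoto and M. Yor, \emph{An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II: The role of the generalized inverse Gaussian laws}, Nagoya Math. J. \textbf{162} (2001), 65--86.

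\bibitem{PW} A. Piliszek and J. Weso\l owski, \emph{Change of measure technique in characterizations of the gamma and Kummer distributions}, arXiv:1702.02839 (2017).

\bibitem{P} L. Pirio, \emph{Abelian functional equations, planar web geometry and polylogarithms}, Selecta Math. (N.S.) \textbf{11} (2006), 453--489.

\end{thebibliography}

\end{document}
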